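\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Hidden convexity and the curse of dimensionality in online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonconvex losses become convex after a change of variables that the learner does not know. On such losses, online gradient descent has regret $O(\sqrt T)$ if the change of variables is compatible with a mirror map, and can have linear regret otherwise. We determine what the best algorithm achieves without this condition, in the standard game where the adversary responds to the learner's point and the learner observes a gradient. For changes of variables in $\R^d$ with $m+1$ bounded derivatives, the minimax regret is of order $T^{1-m/d}$ when $d>2m$ and $\sqrt T$ when $d<2m$. When $d=2m$ it is $\sqrt T$ up to a logarithm. The constants do not depend on the dimension. In particular, every learner can be forced to have linear regret for $2^d$ rounds by a change of variables whose distortion and curvature are absolute constants.
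\end{abstract}

\section{Introduction}

Convexity is what allows a learner to compete with the best fixed decision using local information only. With one gradient per round, online gradient descent (OGD) has regret $O(\sqrt T)$ on every sequence of convex Lipschitz losses, deterministically and in any dimension \citep{zinkevich}. For general nonconvex losses, no deterministic algorithm has sublinear regret \citep{suggala}.

Between these extremes lie the \emph{hidden-convex} losses $f_t=g_t\circ Q$, where each $g_t$ is convex and $Q$ is a fixed unknown diffeomorphism. They arise in reinforcement learning, in revenue management and in reparameterized linear models. In the stochastic setting, gradient methods minimize them at polynomial, dimension-free rates \citep{fatkhullin}.

The adversarial setting has been studied through the link between reparameterized gradient descent and mirror descent \citep{amid}. This link requires \emph{Hessian compatibility}: the matrix $(DQ\,DQ^\top)^{-1}$ must be a Hessian in the hidden coordinates. Under this condition, \citet{ghai} proved that OGD has regret $O(T^{2/3})$, and asked whether the condition is necessary. \citet{barakat} improved the bound to $O(\sqrt T)$. They also answered the question for OGD, by exhibiting a smooth incompatible map of the square on which it has linear regret. This leaves open what other algorithms can achieve.

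\paragraph{Contributions.}
We determine the minimax regret of this problem without any compatibility condition (Theorem~\ref{thm:main}). If $Q$ has $m+1$ bounded derivatives, the regret is of order $T^{\max(1/2,\,1-m/d)}$, up to constants independent of both $T$ and $d$. The only exception is the critical dimension $d=2m$, where our bounds differ by a factor $\log T$.

Our main technical result is the lower bound (Theorem~\ref{thm:lower}). Under the smoothness assumed in the two works above, namely $m=1$, it gives regret $T^{1-1/d}$ for all $d\geq3$. So no algorithm can restore the guarantee of OGD once compatibility is dropped. The bound holds for linear $g_t$. It also holds, with convex $g_t$, if the learner sees all derivatives of the loss at its point (Proposition~\ref{prop:ext}). The proof hides the zero of a vector field at the end of a long tube. This idea comes from the query lower bounds for Brouwer fixed points of \citet{hpv} and, in the Euclidean norm, \citet{rubinstein}. We realize the field using diffeomorphisms by means of a corrugation, as in convex integration \citep{nash,gromov}.

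The matching upper bound is attained by a deterministic algorithm (Theorem~\ref{thm:upper}), and combines known tools. Hidden-convex functions are invex \citep{hanson}, so that $Q$ enters the regret only through a Jacobian-weighted vector field, which we learn linearly. The device of trading an unknown diffeomorphism for a Jacobian-weighted element of a Hilbert space is used by \citet{cantelobre} to compare signals. Our update is the fixed-point rule of defensive forecasting and $\Phi$-regret minimization \citep{vovk,hazankale,gordon}. It was adapted to finite families of vector fields by \citet{ahunbay}; see also \citet{farina} for kernel classes of deviations. Our features follow the chaining constructions of online regression \citep{gaillard}.

\paragraph{Outline.}
Section~\ref{sec:problem} explains where the rate comes from and defines the game. Section~\ref{sec:minimax} states the main theorem and the lower bound. Section~\ref{sec:strategy} presents the algorithm. All proofs are in the appendix.

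\section{The learning problem}\label{sec:problem}

\subsection{Informal derivation of the rate}

\paragraph{Eliminating the diffeomorphism.}
Fix a comparator $x^*$ and consider the vector field
\begin{equation}\label{eq:V}
V(x)=DQ(x)^{-1}\big(Q(x)-Q(x^*)\big).
\end{equation}
Convexity of $g_t$ gives $f_t(x_t)-f_t(x^*)\leq\scal{\nabla f_t(x_t)}{V(x_t)}$, with equality when $g_t$ is affine. The right-hand side is linear in $V$, and $V$ has $m$ bounded derivatives. Resolving $V$ at scale $\rho$ takes about $\rho^{-d}$ parameters and leaves an error $\rho^m$ per round. With $\rho^{-d}\approx T$, this suggests the rate $T^{1-m/d}$.

\paragraph{Cancelling two geometries.}
The fields \eqref{eq:V} are far from arbitrary. Each has a single zero, near which it behaves like $x-x^*$, and a learner might hope to exploit this. However, the adversary can give feedback that is consistent with two different pairs $(Q,x^*)$. The learner then faces the \emph{average} of two fields. We arrange for this average to vanish on a ball, and then perturb it by oscillations of amplitude $\rho^m$.

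\paragraph{Hiding the zero.}
The adversary earns about $\rho^m$ in each round by aligning the gradient with the average field, unless the learner plays near a zero of that field. A zero must exist for topological reasons. We place it at the end of a thin random tube that runs through $\rho^{-d}$ cells, and reveal at most one cell per round.

\subsection{Definition of the game}

We write $|\cdot|$ for the Euclidean norm and for the induced operator norm of linear and multilinear maps. A \emph{domain} is a compact convex set $X\subset\R^d$ with nonempty interior and diameter at most $3$. Other diameters reduce to this one by scaling.

\begin{definition}[Admissible maps]
Let $m\geq1$ be an integer and $L\geq1$. The class $\mathcal Q(X,m,L)$ consists of the $\R^d$-valued maps $Q$ that are $C^{m+1}$ near $X$ and injective on $X$, have convex image $Q(X)$, and satisfy
\[
|DQ(x)^{-1}|\leq L,\qquad |D^kQ(x)|\leq L\qquad(x\in X,\ 1\leq k\leq m+1).
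\]
\end{definition}

\begin{definition}[Minimax regret]
The learner knows $X,m,L,T$. The adversary secretly fixes $Q\in\mathcal Q(X,m,L)$. In round $t=1,\dots,T$, the learner plays $x_t\in X$. The adversary then picks a differentiable convex function $g_t$ on $Q(X)$ with $|\nabla g_t|\leq1$. The learner observes $f_t(x_t)$ and $\nabla f_t(x_t)$, where $f_t=g_t\circ Q$. We set
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in X}\sum_{t=1}^Tf_t(x),\qquad
\mathcal R_T(d,m,L)=\sup_X\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\E\,\Reg_T .
\]
\end{definition}

\paragraph{The order of play.}
The learner may randomize, but the adversary sees $x_t$ before choosing $g_t$. This is the usual order in online convex games \citep{abernethy}. The gradient-feedback guarantees of \citet{ghai} and \citet{barakat} hold in this order, since they hold for every loss sequence. Against a deterministic learner, an adversary is simply a fixed sequence of losses.

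\section{The minimax regret}\label{sec:minimax}

\begin{theorem}[Minimax regret]\label{thm:main}
For every integer $m\geq1$ there are $L_0,c>0$, depending only on $m$, with the following property. For every $L\geq L_0$ there is $C$, depending only on $m$ and $L$, such that for all $d\geq1$ and $T\geq2$,
\[
\begin{array}{rcccll}
c\,T^{1-m/d}&\leq&\mathcal R_T(d,m,L)&\leq&C\,T^{1-m/d}&\quad\text{if }d>2m,\\[2pt]
c\sqrt T&\leq&\mathcal R_T(d,m,L)&\leq&C\sqrt T\log T&\quad\text{if }d=2m,\\[2pt]
c\sqrt T&\leq&\mathcal R_T(d,m,L)&\leq&C\sqrt T&\quad\text{if }d<2m.
\end{array}
\]
\end{theorem}

The upper bounds are Theorem~\ref{thm:upper} below. The lower bound $c\sqrt T$ is classical: on the unit ball, take $Q=\mathrm{id}$ and $f_t=\pm\scal{e_1}{\cdot}$ with independent uniform signs. The remaining inequality is the next theorem.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\geq1$, $d\geq3$, $T\geq1$, and let $X=[-1,1]\times\{x'\in\R^{d-1}:|x'|\leq1\}$. There are $L_0,c>0$, depending only on $m$, such that every learner suffers
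\[
\E\,\Reg_T\geq c\,T^{1-m/d}
\]
against some adversary that uses a $C^\infty$ map $Q\in\mathcal Q(X,m,L_0)$ and affine functions $g_t$.
\end{theorem}

Two consequences follow. First, when $d>2m$, the number of rounds needed to reach average regret $\varepsilon$ lies between $(c/\varepsilon)^{d/m}$ and $(C/\varepsilon)^{d/m}$. Second, taking $m=1$, the regret is at least $cT/2$ for all $T\leq2^d$, where $c$ and $L_0$ are absolute constants. The dimension-free rates of the stochastic setting therefore have no counterpart in this game.

\begin{example}[Twice differentiable and smooth maps]
\citet{ghai} and \citet{barakat} bound the first derivative of $Q$ and the first two derivatives of $Q^{-1}$. Up to the value of $L$, this is the case $m=1$. The minimax regret is then $\sqrt T$ on the line, $\sqrt T$ up to a logarithm in the plane, $T^{2/3}$ in dimension three and $T^{3/4}$ in dimension four. For a fixed $C^\infty$ map we may instead take any $m>d/2$ and obtain regret $O(\sqrt T)$. This applies to the map on which \citet{barakat} show that OGD fails.
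\end{example}

\subsection{Discussion on the scope of the lower bound}

Neither a little strong convexity nor higher-order feedback removes the obstruction.

\begin{proposition}\label{prop:ext}
There is $c'>0$, depending only on $m$, such that the bound of Theorem~\ref{thm:lower} holds, with convex $g_t$ and a smaller $c$, in each of the following variants.
\begin{enumerate}[(a)]
\item Every $g_t$ is required to be $c'T^{-m/d}$-strongly convex.
\item The learner observes $f_t$ at all points of $X$ within distance $c'T^{-m/d}$ of $x_t$.
\end{enumerate}
\end{proposition}

The lower bound does use the order of play and the locality of the feedback. It says nothing about randomized learners facing an oblivious adversary, or about learners who observe all of $f_t$. With both advantages, exponential weights has regret $O(\sqrt{dT\log T})$ even without hidden convexity \citep{maillard}. We also do not determine the power of the logarithm at $d=2m$, or the rate for $L<L_0$.

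\section{Computing the strategy}\label{sec:strategy}

Let $\Pi_K$ denote the projection on a closed convex set $K$. Let $N(x)=\{n:\scal n{y-x}\leq0\ \forall y\in X\}$ be the normal cone of $X$ at $x$, and let $\|\cdot\|_F$ be the Frobenius norm.

\subsection{A fixed-point rule}

\begin{definition}[The strategy]\label{def:alg}
Let $\Phi:X\to\R^D$ be a continuous feature map and $A_1=0\in\R^{d\times D}$. In round $t$, play a solution $x_t$ of
\begin{equation}\label{eq:fp}
x=\Pi_X\big(x-A_t\Phi(x)\big),
\end{equation}
which exists by Brouwer's theorem. Then set
\[
\xi_t=\nabla f_t(x_t)+\Pi_{N(x_t)}\big(-\nabla f_t(x_t)\big),\qquad A_{t+1}=A_t+\xi_t\Phi(x_t)^\top .
\]
\end{definition}

\begin{lemma}\label{lm:oracle}
Let $x^*\in X$, let $V$ be the field \eqref{eq:V}, and let $B\in\R^{d\times D}$. The strategy above satisfies
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\leq L\sqrt T\,\|B\|_F\sup_X|\Phi|+LT\sup_X|V-B\Phi| .
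\]
\end{lemma}

\subsection{Multiscale features}

For $j\geq0$ let $h_j=2^{2-j}$, and let $Z_j$ be a maximal $h_j$-separated subset of $X$. Note that $Z_0$ is a single point $z_0$. Let $(\varphi_{j,z})_{z\in Z_j}$ be the partition of unity on $X$ obtained by normalizing the functions $(2h_j-|x-z|)_+$. Define $\Phi_0(x)=\big(((x-z_0)/h_0)^{\otimes i}\big)_{0\leq i<m}$ and, for $j\geq1$,
\[
\Phi_j(x)=\Big(\varphi_{j,z}(x)\,\varphi_{j-1,z'}(x)\,\big((x-z)/h_j\big)^{\otimes i}\Big)_{z,z',i},
\]
where $z\in Z_j$, $z'\in Z_{j-1}$, $|z-z'|\leq6h_j$ and $0\leq i<m$. For a depth $J\geq0$, we use
\begin{equation}\label{eq:Phi}
\Phi=\big(\sqrt{a_j}\,\Phi_j\big)_{0\leq j\leq J},\qquad a_j=5^d\,2^{j(d/2-m)} .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a depth $J=J(d,m,T)$ such that, on every domain and against every adversary, the strategy of Definition~\ref{def:alg} with the features \eqref{eq:Phi} satisfies the upper bounds of Theorem~\ref{thm:main}. This holds for all $L\geq1$, and the strategy does not depend on $L$.
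\end{theorem}

\paragraph{Computational cost.}
Equation \eqref{eq:fp} need not be solved exactly. It suffices to play $x_t=\Pi_Xy$ for any $y$ such that
\begin{equation}\label{eq:approx}
|A_t\Phi(\Pi_Xy)+y-\Pi_Xy|\leq\sup_X|\Phi|^2 .
\end{equation}
This multiplies the bound of Lemma~\ref{lm:oracle} by at most $\sqrt3$. For fixed $d,m,L$, the left-hand side of \eqref{eq:approx} is $\mathrm{poly}(T)$-Lipschitz in $y$, and it has a zero within distance $\mathrm{poly}(T)$ of $X$. A grid search therefore implements each round with $\mathrm{poly}(T)$ feature evaluations and projections.

\appendix
\section*{Appendix}

\section{Background}

\paragraph{Dimension-free calculus.}
In operator norms, the product rule, the chain rule and the formulas for the derivatives of an inverse matrix or an inverse map have constants that depend only on the order of differentiation. In particular, the $k$-th derivative of $x\mapsto|x|$ has norm at most $C_k|x|^{1-k}$ in every dimension. We use these facts without comment.

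\paragraph{Packing.}
By comparing volumes, an $h$-separated subset of a ball of radius $r$ in $\R^d$ has at most $(1+2r/h)^d$ points. A maximal one has at least $(r/h)^d$ points.

We also need the Lov\'asz local lemma \citep[Chapter 5]{alon}.

\begin{theorem}[Local lemma]\label{thm:lll}
Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose that each event has probability at most $p$ and shares a variable with at most $D$ other events. If $ep(D+1)\leq1$, then with positive probability none of the events occurs.
\end{theorem}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout this section $d\geq3$ and $X$ is the cylinder of Theorem~\ref{thm:lower}. Until the game begins, we write points as $x=(x_1,x')\in\R\times\R^{d-1}$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $C_k$ depends only on $k$. We fix a smooth nondecreasing function $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$.

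\subsection{Preliminary results on two cancelling maps}

\begin{lemma}[Base maps]\label{lm:base}
There are smooth maps $Q^0_\sigma$, $\sigma=\pm1$, injective on $X$ with convex images, such that $|D^kQ^0_\sigma|\leq C_k$ and $|(DQ^0_\sigma)^{-1}|\leq C$ on $X$, and $Q^0_\sigma(-\sigma e_1)=0$. Their fields have the form
\[
V^0_\sigma:=(DQ^0_\sigma)^{-1}Q^0_\sigma=\bar V+\sigma U,
\]
where, for an absolute constant $c_0\in(0,1]$ and all $x\in X$:
\begin{enumerate}[(a)]
\item $\scal{U(x)}{e_1}=\frac14$;
\item $\bar V(x)=0$ if $|x|\leq\frac12$, and $\scal{\bar V(x)}x\geq c_0|\bar V(x)||x|$ everywhere;
\item $|\bar V(x)|\geq c_0$ if $\max(|x_1|,|x'|)\geq\frac34$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. The maps.}
Fix a smooth odd nondecreasing function $v$ with $v=0$ on $[0,\frac12]$, $v(\frac34)>0$, and $v(s)=s-\frac34$ for $s\geq\frac78$. Let $\phi=\frac14+v$. Then $\phi(s)=1+s$ for $s\leq-\frac78$, and $\phi>0$ on $(-1,\infty)$. Define $q$ by $q(s)=1+s$ for $s\leq-\frac78$ and $q'=q/\phi$ on $(-1,\infty)$. It is smooth, and satisfies $q'>0$, $q(-1)=0$ and $q'\phi=q$. With $r=|x'|$, set
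\[
\zeta(x_1,r)=1-\psi(8x_1+7)\,\psi(3-4r),\qquad
Q^0_+(x)=\big(q(x_1),\,(q(x_1)+\zeta)\,x'\big),\qquad Q^0_-(x)=Q^0_+(-x).
\]
We have $\zeta\geq0$, $\partial_1\zeta\leq0$ and $\partial_r\zeta\geq0$. Moreover $q+\zeta\geq\frac18$ on $X$, because $\zeta=1$ for $x_1\leq-\frac78$.

For fixed $x_1$, the function $r\mapsto(q+\zeta)r$ increases strictly from $0$ to $q+1$. So $Q^0_+$ is a bijection from $X$ onto the convex set $\{0\leq u_1\leq q(1),\ |u'|\leq1+u_1\}$. Its derivatives are bounded by constants $C_k$. Its Jacobian is block triangular, with diagonal blocks $q'$ and $(q+\zeta)I+\partial_r\zeta\,x'x'^\top/r\succeq\frac18I$. Hence the inverse Jacobian is bounded too.

\textbf{Step 2. The fields.}
Applying $DQ^0_+$ and using $q'\phi=q$, one checks that
\[
V^0_+(x)=\big(\phi(x_1),\lambda(x)x'\big),\qquad
\lambda=\frac{\zeta-\phi\,\partial_1\zeta}{q+\zeta+r\partial_r\zeta}\geq0 .
\]
Also $V^0_-(x)=-V^0_+(-x)$. This gives (a), and
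\[
\bar V(x)=\big(v(x_1),\bar\lambda(x)x'\big),\qquad\bar\lambda(x)=\tfrac12\big(\lambda(x)+\lambda(-x)\big).
\]
Suppose $|x_1|\leq\frac34$. Then $\bar\lambda=0$ for $r\leq\frac12$, and $v=0$ for $|x_1|\leq\frac12$. So $\bar V$ vanishes for $|x|\leq\frac12$, and $\scal{\bar V}x\geq\frac12(|v|+\bar\lambda r)\geq\frac12|\bar V|$. If instead $|x_1|\geq\frac34$, then $\scal{\bar V}x\geq\frac34v(\frac34)$ and $v(\frac34)\leq|\bar V|\leq C$. Since $|x|\leq\sqrt2$, this proves (b), and (c) when $|x_1|\geq\frac34$. Finally, if $r\geq\frac34$ then $\lambda=1/(q+1)$, which completes (c).
\end{proof}

We will perturb $\bar V$ by the derivative of a rapidly oscillating function. Such a derivative has mean zero over each period, yet it must not create zeros. The following loop does both. For $|w|\leq1$ and $\theta\in\R$, let
\[
p(w,\theta)=(I-ww^\top)(\cos\theta\,e_1+\sin\theta\,e_2),\qquad
\mu(w)=\frac1{2\pi}\int_0^{2\pi}|p(w,\theta)|^2\,d\theta,
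\]
and, with $\kappa=c_0/4$,
\[
\gamma(w,\theta)=p(w,\theta)+\kappa\big(\mu(w)-|p(w,\theta)|^2\big)w,\qquad
\Gamma(w,\theta)=\int_0^\theta\gamma(w,s)\,ds .
\]
We have $|p|\leq1$ and $|\gamma|\leq2$, and $\gamma$ has mean zero in $\theta$. Hence $\Gamma$ is periodic in $\theta$, and $|D^k\Gamma|\leq C_k$ for all $k\geq0$.

\begin{lemma}[The loop avoids a cone]\label{lm:loop}
If $|w|=1$ and $\scal bw\geq c_0|b|$, then $|b+\gamma(w,\theta)|\geq\kappa/4$ for every $\theta$.
\end{lemma}

\begin{proof}
Here $p\perp w$ and $\mu=1-(w_1^2+w_2^2)/2\geq\frac12$. Suppose that $|b+\gamma|<\kappa/4$. Then
\[
0\leq\scal bw\leq\kappa/4-\kappa(\mu-|p|^2)\leq\kappa\big(|p|^2-\tfrac14\big).
\]
So $|p|\geq\frac12$ and $\scal bw\leq\frac34\kappa$. But $|b|\geq|p|-\kappa/4\geq\frac14$, which gives $\scal bw\geq c_0/4=\kappa$, a contradiction.
\end{proof}

\subsection{Preliminary results on a random tube}

A curve that follows a cubic grid would lose a factor $\sqrt d$ in scale. We use a random curve instead.

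\begin{lemma}[A long separated curve]\label{lm:curve}
There is an absolute constant $\nu_1\in(0,\frac12]$ such that, for every $0<\rho\leq10^{-3}$, there are an integer $N\geq(10\rho)^{-d}$ and a smooth curve $P:(-\infty,N]\to\R^d$ with the following properties.
\begin{enumerate}[(a)]
\item $P(s)=s\rho e_1$ for $s\leq-10$, and $|P(s)|\leq\frac18$ for $s\geq-10$.
\item $|P^{(k)}|\leq C_k\rho$ for all $k\geq1$.
\item $|P(s')-P(s)|\geq\nu_1\rho\min(1,|s'-s|)$ for all $s,s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. A walk.}
Take a maximal $\rho$-separated subset of the ball $\{|x|\leq\frac1{10}\}$ that contains $0$. Let $N\geq(10\rho)^{-d}$ be its size. Join two of its points when their distance is at most $2\rho$. This graph is connected, since the open $\rho$-balls around its vertices cover a connected set. Its degrees are less than $5^d$.

A depth-first traversal of a spanning tree gives a walk $z_0=0,z_1,\dots,z_{2N-2}$ that visits each vertex at most $5^d$ times. Put $z_k=k\rho e_1$ for $k<0$. Then $|z_{k+1}-z_k|\leq2\rho$ for all $k$. By the packing bound,
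\begin{equation}\label{eq:overlap}
\text{a ball of radius $O(\rho)$ contains $z_k$ for at most $C^d$ indices $k$.}
\end{equation}

\textbf{Step 2. A random smoothing.}
Let $\beta\geq0$ be the convolution of $(1-|s|)_+$ with an even mollifier supported in $(-1,1)$. It is supported in $(-2,2)$ and satisfies
\[
\sum_{k\in\mathbb Z}\beta(s-k)=1,\qquad\sum_{k\in\mathbb Z}k\beta(s-k)=s .
\]
Fix $\nu_0\in(0,1)$ such that $\nu_0\sum_k|\beta'(s-k)|\leq\frac12$ for all $s$. For $k\geq-8$ let the $b_k$ be independent and uniform in the unit ball, and for $k<-8$ let $b_k=0$. Define
\[
P(s)=\sum_k\beta(s-k)\,(z_k+\nu_0\rho\,b_k).
\]
Properties (a) and (b) hold for every outcome; for (b), use $\sum_k\beta^{(i)}(s-k)=0$ for $i\geq1$. On $(-\infty,-2]$ the first coordinate of $P$ has derivative at least $\rho/2$. So (c) holds when $s,s'\leq-2$.

\textbf{Step 3. One pair of times.}
Let $s<s'$ with $s'\geq-2$, and write
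\[
\Delta(s,s')=\frac{P(s')-P(s)}{\min(1,s'-s)}=\sum_k\alpha_k(z_k+\nu_0\rho b_k),\qquad
\alpha_k=\frac{\beta(s'-k)-\beta(s-k)}{\min(1,s'-s)} .
\]
We claim that $|\alpha_k|\geq\frac1{48}$ for some $k\geq-8$. If $s'-s\geq4$, take $k$ with $\beta(s'-k)\geq\frac14$; then $\beta(s-k)=0$. Otherwise use the identity
\[
s'-s=\sum_k(k-s)\big(\beta(s'-k)-\beta(s-k)\big).
\]
It has at most $8$ nonzero terms, all with $|k-s|\leq6$ and $k\geq-8$, and the claim follows. Conditioning on all variables but this $b_k$, we obtain
\[
\Pr\big(|\Delta(s,s')|\leq2\nu_1\rho\big)\leq(96\nu_1/\nu_0)^d .
\]

\textbf{Step 4. All pairs.}
For integers $i\leq j$ with $-1\leq j\leq N$, let $\mathcal A_{ij}$ be the event that $|\Delta(s,s')|<\nu_1\rho$ for some $s<s'$ with $s\in[i-1,i]$ and $s'\in[j-1,j]$.

By (b), $\Delta$ is $C\rho$-Lipschitz: when $s'-s\leq1$ it is the average of $P'$ over $[s,s']$, and otherwise it is $P(s')-P(s)$. A net of $(C/\nu_1)^2$ pairs therefore gives
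\[
\Pr(\mathcal A_{ij})\leq C^d\nu_1^{d-2}\leq(C\nu_1^{1/3})^d,
\]
where we used $d\geq3$.

The event $\mathcal A_{ij}$ depends only on the $b_k$ with $k$ within distance $3$ of $i$ or $j$. It is empty unless $|z_i-z_j|\leq C\rho$. So there are finitely many nonempty events, and by \eqref{eq:overlap} each shares a variable with at most $C^d$ others. If $\nu_1$ is a small enough absolute constant, Theorem~\ref{thm:lll} yields an outcome in which none occurs. This outcome satisfies (c).
\end{proof}

\begin{lemma}[A field with a hidden zero]\label{lm:field}
Let $0<\rho\leq10^{-3}$. There are $N\geq(10\rho)^{-d}$ disjoint deterministic sets $E_1,\dots,E_N\subset\{|x|\leq\frac12\}$, independent random variables $\ell_0=0,\ell_1,\dots,\ell_N$, and a smooth field $W$ on $X$ determined by these variables, such that:
\begin{enumerate}[(a)]
\item $|W|\leq1$, with equality outside $E_N$, and $|D^kW|\leq C_k\rho^{-k}$;
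\item $W(x)=x/|x|$ for $|x|\geq\frac12$;
\item $W$ is deterministic outside $\bigcup_iE_i$, and on $E_i$ it depends only on $\ell_{i-1},\ell_i$;
\item $\Pr(W(x)\neq e_1)\leq\kappa/20$ for every $x\in E_i$ with $i\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. Tube coordinates.}
Let $P$ be the curve of Lemma~\ref{lm:curve}. By its property (c), $|P'|\geq\nu_1\rho$. Hence the unit tangent $\tau=P'/|P'|$ satisfies $|\tau^{(k)}|\leq C_k$. Let $\Omega$ solve $\Omega'=(\tau'\tau^\top-\tau\tau'^\top)\Omega$, with $\Omega=I$ for $s\leq-10$. Then $\Omega$ is orthogonal, $\Omega e_1=\tau$, and $|\Omega^{(k)}|\leq C_k$. For a small absolute constant $\nu_2<\nu_1/2$, set
\[
\Theta(s,y)=P(s)+\nu_2\rho\,\Omega(s)(0,y),\qquad s\leq N,\quad y\in\R^{d-1},\ |y|\leq1 .
\]
This map is injective. Indeed, if $\Theta(s,y)=\Theta(s',y')$, then $h=|s-s'|\leq2\nu_2/\nu_1$ by Lemma~\ref{lm:curve}(c). Taking the inner product of the equality with $\tau(s)$ gives $\nu_1\rho h-C\rho h^2\leq C\nu_2\rho h$. For small $\nu_2$ this forces $h=0$, and then $y=y'$.

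The matrix $\rho^{-1}\Omega^\top D\Theta$ is bounded and block triangular, with diagonal blocks $|P'|/\rho+O(\nu_2)$ and $\nu_2I$. So its inverse is bounded, and $|D^k(\Theta^{-1})|\leq C_k\rho^{-k}$ for $k\geq1$. Let $E_i$ be the image under $\Theta$ of $\{i-1<s\leq i\}$.

\textbf{Step 2. The field in the tube.}
Let $\ell_1,\dots,\ell_N$ be independent and uniform in the ball of radius $\frac12$ of $\R^{d-1}$. Put $\ell(s)=0$ for $s\leq0$, and
\[
\ell(s)=\ell_{i-1}+\psi(s-i+1)(\ell_i-\ell_{i-1})\qquad\text{for }s\in[i-1,i].
\]
Define a smooth map from $\R^{d-1}$ to the unit sphere of $\R^d$ by
\[
S(y)=\big(-\cos(\pi\psi(|y|)),\ \sin(\pi\psi(|y|))\,y/|y|\big).
\]
It equals $-e_1$ for $|y|\leq\frac13$ and $e_1$ for $|y|\geq\frac23$. With $K=80/\kappa$, let $F=e_1$ outside the image of $\Theta$, and
\[
F(\Theta(s,y))=e_1+\psi(N-s)\Big(S\big(K(y-\ell(s))\big)-e_1\Big).
\]
This expression equals $e_1$ near the boundary of the tube. So $F$ is smooth on $\R^d$ and satisfies (a) and (c).

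If $F(\Theta(s,y))\neq e_1$, then $|y-\ell(s)|\leq1/K$. For $s\in[i-1,i]$ with $i\geq2$, one of $\ell_{i-1},\ell_i$ has weight at least $\frac12$ in $\ell(s)$. Conditioning on the other bounds the probability by $(4/K)^{d-1}\leq\kappa/20$. So $F$ satisfies (d).

\textbf{Step 3. Joining the radial field.}
The part of the tube with $s\geq-10$ lies in $\{|x|<\frac17\}$, and we will not modify $F$ there. On the half-space $x_1\leq-\frac17$ we have $F(x)=S(x'/\omega_0)$, where $\omega_0=\nu_2\rho/K$. On this half-space we widen the tube, replacing $F$ by $S(x'/\omega(x_1))$ with
\[
\omega(x_1)=\omega_0+(\tfrac1{10}-\omega_0)\,\psi(-12x_1-2).
\]
Nothing changes for $x_1\geq-\frac16$. Where $|x'|\leq\omega$, the $k$-th derivative of $x'/\omega(x_1)$ is at most $C_k\omega^{-k}\leq C_k\omega_0^{-k}$. So (a) still holds.

On $\{|x|\geq\frac13\}$, the new $F$ equals $S(10x')$ if $x_1\leq-\frac14$, and $e_1$ otherwise. On that set, let
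\[
Z=(1-\chi_0)F+\chi_0\,x,\qquad\chi_0=\psi(6|x|-2).
\]
The field $Z$ does not vanish, as three cases show.
\begin{itemize}
\item If $\chi_0=0$, then $|Z|=1$.
\item If $\chi_0>0$ and $x'\neq0$, the last $d-1$ coordinates of $Z$ are a positive multiple of $x'$.
\item If $x'=0$, then $F=\operatorname{sign}(x_1)e_1$ has the direction of $x$.
\end{itemize}
Moreover, $|Z|$ is a continuous function of $(x_1,|x'|)$ that depends on neither $\rho$ nor $d$. So it is bounded below by an absolute constant on $\{\frac13\leq|x|\leq2\}$. Set $W=F$ for $|x|\leq\frac13$ and $W=Z/|Z|$ elsewhere. The two definitions agree near $|x|=\frac13$, and $W$ satisfies (a)--(d).
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
\textbf{Step 1. The two maps.}
Let $\nu\in(0,1)$ be a small absolute constant, fixed below, and put
\[
\rho=10^{-3}\,T^{-1/d},\qquad\eta=\nu\rho,\qquad\varepsilon=\eta^m\leq\eta\leq\nu .
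\]
Take $W$ from Lemma~\ref{lm:field}. Note that $N\geq100^dT>T$. Let $\chi(x)=\psi(4-4|x_1|)\,\psi(4-4|x'|)$. This cutoff is supported in the interior of $X$, and equals $1$ where $\max(|x_1|,|x'|)\leq\frac34$. Define
\[
\delta(x)=-4\varepsilon\eta\,\chi(x)\,\Gamma\big(W(x),x_1/\eta\big),\qquad
Q_\sigma=Q^0_\sigma\circ(\mathrm{id}+\sigma\delta),\qquad\sigma=\pm1 .
\]
By Lemma~\ref{lm:field}(a), with constants independent of $\nu$,
\begin{equation}\label{eq:delta}
|D^k\delta|\leq C_k\,\varepsilon\eta^{1-k}\quad(k\geq0),\qquad
D\delta=-4\varepsilon\chi\,\gamma(W,x_1/\eta)\,e_1^\top+O(\nu\varepsilon).
\end{equation}
For small $\nu$ we have $|D\delta|\leq\frac12$. Then $\mathrm{id}+\sigma\delta$ is a diffeomorphism of $\R^d$ that fixes every point outside the interior of $X$. So it maps $X$ onto $X$ and fixes $\pm e_1$. Also $|D^k\delta|\leq C_k$ for $k\leq m+1$. Hence $Q_\sigma\in\mathcal Q(X,m,L_0)$, with $L_0$ depending only on $m$.

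\textbf{Step 2. The average field.}
The field \eqref{eq:V} of the pair $(Q_\sigma,-\sigma e_1)$ is
\[
V_\sigma(x)=(I+\sigma D\delta(x))^{-1}\,V^0_\sigma(x+\sigma\delta(x))
=V^0_\sigma(x)-\sigma D\delta(x)V^0_\sigma(x)+O(\varepsilon\eta+\varepsilon^2).
\]
Its average over $\sigma$ is $\bar V-D\delta\,U+O(\nu\varepsilon)$. By \eqref{eq:delta} and Lemma~\ref{lm:base}(a),
\begin{equation}\label{eq:avg}
\tfrac12\big(V_+(x)+V_-(x)\big)=Y(x,W(x))+O(\nu\varepsilon),\qquad
Y(x,w):=\bar V(x)+\varepsilon\chi(x)\,\gamma(w,x_1/\eta).
\end{equation}
We claim that
\begin{equation}\label{eq:Y}
|Y(x,W(x))|\geq\kappa\varepsilon/4\quad(x\notin E_N),\qquad
|Y(x,e_1)|\geq\kappa\varepsilon/4\quad(|x|\leq\tfrac12).
\end{equation}
Where $\chi=1$, apply Lemma~\ref{lm:loop} with $b=\bar V(x)/\varepsilon$. Its hypothesis holds by Lemma~\ref{lm:base}(b) and Lemma~\ref{lm:field}(a),(b). Where $\chi\neq1$, Lemma~\ref{lm:base}(c) gives $|Y|\geq c_0-2\varepsilon\geq\varepsilon$, provided $\nu\leq c_0/3$.

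\textbf{Step 3. The adversary.}
From now on $x_t$ denotes the learner's point in round $t$. The adversary draws $\ell_1,\dots,\ell_N$ and an independent uniform sign $\sigma$, and fixes $Q=Q_\sigma$. It keeps a counter $n$, initially $0$. After seeing $x_t$, it defines a vector $w_t$ as follows.
\begin{enumerate}[(i)]
\item If $x_t\in E_i$ with $i\geq n+2$, it sets $w_t=e_1$.
\item Otherwise it sets $w_t=W(x_t)$, and increases $n$ by one if $x_t\in E_{n+1}$.
\end{enumerate}
At the start of round $t$ we have $n+1\leq t<N$, so in case (ii) $x_t\notin E_N$. By \eqref{eq:Y}, the unit vector $\xi_t=Y(x_t,w_t)/|Y(x_t,w_t)|$ is well defined in both cases. The adversary plays
\[
g_t(u)=L_0^{-1}\scal{DQ(x_t)^{-\top}\xi_t}{u-Q(x_t)} .
\]
This function is affine with $|\nabla g_t|\leq1$. The learner observes $f_t(x_t)=0$ and $\nabla f_t(x_t)=\xi_t/L_0$. Comparing with the point $-\sigma e_1$ gives
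\[
\Reg_T\geq L_0^{-1}\sum_t\scal{\xi_t}{V_\sigma(x_t)} .
\]
The feedback is a function of $(x_t,\xi_t)$. By induction, the sequence $(x_t,\xi_t)_t$ does not depend on $\sigma$. Averaging over $\sigma$ and using \eqref{eq:avg},
\begin{equation}\label{eq:sum}
L_0\,\E\,\Reg_T\geq\sum_{t=1}^T\E\scal{\xi_t}{Y(x_t,W(x_t))}-C\nu\varepsilon T .
\end{equation}

\textbf{Step 4. The gain in each round.}
By Lemma~\ref{lm:field}(c), the sequence $(x_t,\xi_t)_t$ can be generated by drawing each $\ell_i$ only when the counter reaches $i$. Condition on the learner's randomness and on all that has been drawn before round $t$. This determines $x_t$ and $n$, while the variables $\ell_i$ with $i>n$ keep their original joint law.

In case (ii), the $t$-th inner product in \eqref{eq:sum} equals $|Y(x_t,W(x_t))|\geq\kappa\varepsilon/4$.

In case (i), neither $\ell_{i-1}$ nor $\ell_i$ has been drawn. By Lemma~\ref{lm:field}(d), $W(x_t)=e_1$ with conditional probability at least $1-\kappa/20$, and then the inner product is at least $\kappa\varepsilon/4$. Otherwise it is at least $-2\varepsilon$, because $\bar V(x_t)=0$. Its conditional expectation is therefore at least
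\[
\Big(1-\frac\kappa{20}\Big)\frac{\kappa\varepsilon}4-\frac{\kappa\varepsilon}{10}\geq\frac{\kappa\varepsilon}8 .
\]
Choose $\nu$ small enough that also $C\nu\leq\kappa/16$ in \eqref{eq:sum}. Then
\[
\E\,\Reg_T\geq\frac{\kappa\varepsilon T}{16L_0}=\frac{\kappa\,(10^{-3}\nu)^m}{16L_0}\;T^{1-m/d} .
\]
Some value of $(\ell_1,\dots,\ell_N,\sigma)$ does at least as well as this average. It defines the required adversary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ext}}

\begin{proof}
We keep $Q$ and the rule defining $\xi_t$, and change only $g_t$. Constants may now depend on $m$. Write $u_t=Q(x_t)$, and note that $Q(X)$ has diameter at most $3L_0$. The argument above applies as long as the feedback is a function of $(x_t,\xi_t)$.

\textbf{(a)} Replace $g_t$ by $\frac12(g_t+\alpha|u-u_t|^2)$, with $\alpha=c'T^{-m/d}$. This function is $\alpha$-strongly convex, and it is $1$-Lipschitz for small $c'$. The feedback is halved. The expected regret is at least $\frac12(c-9L_0^2c')\,T^{1-m/d}$.

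\textbf{(b)} Let $r$ be a small constant multiple of $T^{-m/d}$, and let
\[
H(x)=\scal{\xi_t}{x-x_t}+L_0^6\,|x-x_t|^2 .
\]
On $Q(X)\cap\{|u-u_t|\leq3r\}$ we have $|\nabla H(Q^{-1}(u))|\leq2$ and $|D^2(Q^{-1})|\leq L_0^4$. So the Hessian of $H\circ Q^{-1}$ there is at least $(2L_0^6L_0^{-2}-2L_0^4)I=0$. The affine part of $H\circ Q^{-1}$ at $u_t$ is $L_0g_t$. Hence, on this set, $G_1=H\circ Q^{-1}-L_0g_t$ is convex, and for a constant $\Lambda\geq1$,
\[
0\leq G_1\leq\Lambda|u-u_t|^2,\qquad|\nabla G_1|\leq2\Lambda|u-u_t| .
\]
Let $G_2=10\Lambda r\,(|u-u_t|-r)$. Then $G_1-G_2\geq r^2$ when $|u-u_t|\leq r/2$, and $G_2-G_1\geq r^2$ when $2r\leq|u-u_t|\leq3r$.

Take a smooth convex function $h$ with $h(s)=|s|$ for $|s|\geq r^2$. The smoothed maximum $(a,b)\mapsto\frac12(a+b+h(a-b))$ is convex and nondecreasing in each argument. Let $G$ be the smoothed maximum of $G_1$ and $G_2$ for $|u-u_t|\leq3r$, and $G_2$ elsewhere. Then $G$ is smooth and locally convex on $Q(X)$, hence convex. It is $10\Lambda r$-Lipschitz, and it equals $G_1$ for $|u-u_t|\leq r/2$.

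The adversary plays $\frac12(g_t+G/L_0)$, which is $1$-Lipschitz for small $r$. Within distance $r/(2L_0)$ of $x_t$ the loss is $H/(2L_0)$, which is determined by $(x_t,\xi_t)$. The expected regret is at least $\frac12cT^{1-m/d}-15\Lambda rT$. This proves the claim when $rT^{m/d}$ is a small enough constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

In this section, $C$ depends only on $m$ and $L$.

\subsection{Proof of Lemma~\ref{lm:oracle}}

\begin{proof}
\textbf{Step 1. Linearization.}
Convexity of $g_t$ and the chain rule give
\[
f_t(x)-f_t(x^*)\leq\scal{\nabla g_t(Q(x))}{Q(x)-Q(x^*)}=\scal{\nabla f_t(x)}{V(x)} .
\]
The segment from $Q(x)$ to $Q(x^*)$ lies in $Q(X)$. Its preimage is a curve in $X$ that leaves $x$ with velocity $-V(x)$. So $\scal n{V(x)}\geq0$ for all $n\in N(x)$. Since $\xi_t-\nabla f_t(x_t)\in N(x_t)$, we get
\[
f_t(x_t)-f_t(x^*)\leq\scal{\xi_t}{V(x_t)} .
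\]

\textbf{Step 2. The potential.}
By Moreau's decomposition, $-\xi_t$ is the projection of $-\nabla f_t(x_t)$ on the polar cone of $N(x_t)$. Hence $|\xi_t|\leq L$, and $\scal{\xi_t}n\geq0$ for all $n\in N(x_t)$. Equation \eqref{eq:fp} says that $-A_t\Phi(x_t)\in N(x_t)$. Therefore
\[
\|A_{t+1}\|_F^2=\|A_t\|_F^2+2\scal{\xi_t}{A_t\Phi(x_t)}+|\xi_t|^2|\Phi(x_t)|^2\leq\|A_t\|_F^2+L^2\sup_X|\Phi|^2 .
\]
Under \eqref{eq:approx} instead, $y-x_t\in N(x_t)$ gives $\scal{\xi_t}{A_t\Phi(x_t)}\leq L\sup_X|\Phi|^2$, so the increment is at most three times larger. We conclude by applying the Cauchy--Schwarz inequality to
\[
\sum_t\scal{\xi_t}{V(x_t)}=\operatorname{tr}(A_{T+1}^\top B)+\sum_t\scal{\xi_t}{V(x_t)-B\Phi(x_t)} .\qedhere
\]
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
\textbf{Step 1. Approximating the field.}
Let $x^*$ minimize $\sum_tf_t$. The field \eqref{eq:V} satisfies $|D^kV|\leq C$ on $X$ for $0\leq k\leq m$. Let $V^z$ be its Taylor polynomial of degree $m-1$ at $z\in X$. Since $X$ is convex,
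\begin{equation}\label{eq:taylor}
|D^i(V-V^z)(x)|\leq C|x-z|^{m-i}\qquad(x\in X,\ 0\leq i<m).
\end{equation}
Put $V_j=\sum_{z\in Z_j}\varphi_{j,z}V^z$. Then $\sup_X|V-V_J|\leq C2^{-Jm}$. For $j\geq1$,
\[
V_j-V_{j-1}=\sum_{z,z'}\varphi_{j,z}\,\varphi_{j-1,z'}\,(V^z-V^{z'}),
\]
and only pairs with $|z-z'|\leq6h_j$ contribute. By the packing bound, $|Z_j|\leq(3\cdot2^j)^d$, and each $z$ has at most $7^d$ partners $z'$.

\textbf{Step 2. The norm of the coefficients.}
Expand $V^z-V^{z'}$ in the tensors $((x-z)/h_j)^{\otimes i}$. The $i$-th coefficient is $h_j^i\,D^i(V-V^{z'})(z)/i!$. By \eqref{eq:taylor}, its operator norm is at most $C2^{-jm}$. As a $d\times d^i$ matrix, its Frobenius norm is therefore at most $Cd^{m/2}2^{-jm}$. Thus $V_j-V_{j-1}=B_j\Phi_j$, with
\[
\|B_j\|_F\leq Cd^{m/2}\,21^{d/2}\,2^{j(d/2-m)}\leq Ca_j .
\]
The last inequality holds because $\sqrt{21}<5$. In the same way, $V_0=B_0\Phi_0$ with $\|B_0\|_F\leq Ca_0$.

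We also have $|\Phi_j|\leq C$, since the weights $\varphi_{j,z}\varphi_{j-1,z'}$ sum to one and $|x-z|\leq2h_j$ on their supports. Let $B=(B_j/\sqrt{a_j})_{j\leq J}$. Then $B\Phi=V_J$, and both $\|B\|_F^2$ and $\sup_X|\Phi|^2$ are at most $C\sum_{j\leq J}a_j$. Lemma~\ref{lm:oracle} gives
\[
\Reg_T\leq C\Big(5^d\sqrt T\sum_{j=0}^J2^{j(d/2-m)}+T\,2^{-Jm}\Big).
\]

\textbf{Step 3. Choosing the depth.}
Suppose first that $d>2m$. The sum is then at most four times its last term. If $T^{1/d}\geq25$, choose $J$ with $2^J\leq T^{1/d}/25<2^{J+1}$. Then $5^d2^{Jd/2}\leq\sqrt T$, and
\[
\Reg_T\leq CT\,2^{-Jm}\leq C\,50^m\,T^{1-m/d}.
\]
If $T^{1/d}<25$, take $J=0$ and use the trivial bound $\Reg_T\leq3LT\leq3L\,25^m\,T^{1-m/d}$.

Suppose now that $d\leq2m$, so that $5^d\leq25^m$. Take $J=\lceil(\log_2T)/(2m)\rceil$, which gives $T2^{-Jm}\leq\sqrt T$. The sum is at most $4$ if $d<2m$, and equals $J+1$ if $d=2m$. This yields $\Reg_T\leq C\sqrt T$ and $\Reg_T\leq C\sqrt T\log T$, respectively.
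\end{proof}

\end{document}
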